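# Distributed Tracking of Unstable Linear Gaussian Systems under Unknown Fading: An MMSE Dimension Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an unstable time-invariant linear Gaussian system can be estimated, by any filter, from measurements multiplied by unobserved i.i.d. fading factors in $[0,1]$. For one sensor with a detectable output and an arbitrary fading law, we prove that the error can be kept bounded in probability if and only if the nonzero part of the law has upper MMSE dimension below one. For a strongly connected network with bounded additive channel noise, we give a necessary and sufficient Gramian condition, in which sensors that fail this test contribute only the direction of their output. The network result assumes that at most one sensor has upper MMSE dimension one and lower MMSE dimension below one, which is automatic for laws without a singular continuous part. When the condition holds, an explicit distributed filter has a bounded error moment of some positive order, including in cases where every linear filter diverges. An example shows that bounded mean square error is a strictly stronger requirement.

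## I. Introduction

State estimation over sensor networks has been studied extensively, and consensus-based Kalman filters are by now standard tools [2], [3]. Their stability rests on collective observability: the sensors need only see the state jointly. Real sensors, however, have gains that fluctuate without being measured. When the system is unstable, the resulting measurement error grows with the state. It is then unclear whether a bounded estimation error is possible at all.

Fading is well understood when the filter observes the fading factors [4]–[6]. For unobserved factors, optimal linear filters and their stability were studied in [7], [8]. In [9], unobserved Bernoulli losses were shown to become identifiable over time when the system is unstable, and a stability threshold was obtained for an interacting multiple model estimator. In the opposite direction, [10] gave a converse that covers nonlinear estimators for a scalar system with continuous multiplicative noise. The corresponding control problem was studied in [11]. For general nonlinear sensing, [12], [13] give necessary information-rate conditions, and [12] gives sufficient conditions for noiseless systems under curvature assumptions on the likelihood. These works do not identify which property of a fading law separates the positive case from the negative one.

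For networks, He, Johansson and Fang [1] designed a distributed robust Kalman filter (DRKF) that handles unobserved fading and corrupted channels. They asked which conditions on the system and the noise permit a bounded mean square error (MSE), and they gave a sufficient one, called robust collective observability. Fading links with imperfect channel knowledge were recently treated in [14] for a stabilized plant. To our knowledge, no condition that is necessary and sufficient over all filters is available for unstable vector systems with general unobserved fading.

We consider the time-invariant Gaussian case of the model in [1], without multiplicative process noise, and obtain the following results.

- We call a fading law *sharp* if its nonzero part has upper minimum mean square error (MMSE) dimension [15] below one. A sensor with a sharp law can reconstruct its unfaded output with an error bounded in probability, however unstable the system is (Theorem 3.1). For a single sensor, sharpness is also necessary for tracking the state (Corollary 4.1).
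- We give a necessary and sufficient condition for all nodes of a strongly connected network to have errors bounded in probability (Theorem 4.1). Necessity assumes that at most one sensor has an irregular law in the sense of Definition 2.2.
- If the sensors that are not sharp have scalar outputs and the spectral radius is close enough to one, the same condition characterizes bounded MSE (Corollary 4.1). In general it does not (Proposition 5.1).

These results differ from earlier work in three ways. First, one criterion covers Bernoulli fading as in [9], continuous fading as in [10], their mixtures, and singular laws. Second, the converse applies to all filters and needs no smoothness of the fading law. Third, the positive result goes beyond the linear filters of [1], [7], [8], which can have bounded MSE only if the sensors without any fading already detect the system (Proposition 3.1).

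Section II formulates the problem. Section III treats a single sensor, and Section IV treats the network. Section V works out two examples, and Section VI concludes. The proofs are in the Appendix.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the induced norm, $\rho(A)$ for the spectral radius, and $\|\cdot\|_{TV}$ for total variation distance. For $s,u\in\mathbb R^m$, let $s\wedge u=(s_au_b-s_bu_a)_{a<b}$. Thus $|s\wedge u|^2=|s|^2|u|^2-(s^Tu)^2$, and $s\wedge u=0$ if $m=1$. The letters $K$ and $c$ denote positive constants that do not depend on time and may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Kb_k$ for all large $k$.

## II. Problem Formulation

### A. Motivating example

Let $x_{k+1}=ax_k+w_k$ with $a>1$, and let $y_k=\gamma_kx_k+v_k$. To keep its error bounded, a filter must distinguish a large state $x$ from $x+r$, for some fixed $r$. After division by $x$, the two measurements are

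$$\gamma_k+v_k/x\qquad\text{and}\qquad(1+r/x)\gamma_k+v_k/x .$$

The filter therefore sees the fading law at resolution $1/|x|$, and it must detect a displacement of the same order. An atom makes the displacement visible, whereas a density hides it. As the state grows, the law is examined at every small scale.

### B. Preliminaries

The system and the sensors are

$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=\gamma_{k,i}C_ix_k+v_{k,i},\quad i=1,\dots,N,\tag{1}$$

where $x_k\in\mathbb R^n$, $y_{k,i}\in\mathbb R^{m_i}$, and measurements start at $k=1$. The sensors are the nodes of a directed graph $\mathcal G$. At each time, a node sends one real vector of fixed dimension over each outgoing link, and this vector arrives with additive channel noise. As in [1], there is no power constraint.

**Assumption 2.1.**

1. $\rho(A)\ge1$, and $\mathcal G$ is strongly connected.
2. $x_0$, $w_k$ and $v_{k,i}$ are centered Gaussian vectors with positive definite covariances $P_0$, $Q$ and $R_i$.
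3. The factors $\gamma_{k,i}$ are not observed. They have a known law $\nu_i$ on $[0,1]$ with positive mean.
4. The channel noise is uniformly bounded. The initial state, the fading factors and all noise variables are mutually independent.

In a *distributed filter*, each message and each estimate $\hat x_{k,i}$ is a measurable function of the data that the node has measured or received. A *centralized filter* may use all measurements up to time $k$ and all channel noise. Every distributed estimate is therefore a centralized one. A filter is *linear* if it is affine in the measurements once the channel noise is fixed. The DRKF of [1] is linear in this sense.

**Definition 2.1** (Trackability). System (1) is trackable if some distributed filter has errors $e_{k,i}=\hat x_{k,i}-x_k$ that are bounded in probability:

$$\lim_{r\to\infty}\ \sup_{k,i}P\{|e_{k,i}|>r\}=0 .$$

Bounded MSE implies trackability. To classify a fading law $\nu$, let $\gamma^+$ have the law $\nu$ conditioned on $(0,1]$, and let $Z$ be an independent standard normal variable. Set

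$$D(\epsilon)=\epsilon^{-2}E\big(\gamma^+-E[\gamma^+\mid\gamma^++\epsilon Z]\big)^2\in[0,1].$$

The upper and lower limits of $D(\epsilon)$ as $\epsilon\to0$ are the upper and lower MMSE dimensions of Wu and Verdú [15].

**Definition 2.2.** The law $\nu$ is *sharp* if $\limsup_{\epsilon\to0}D(\epsilon)<1$. It is *diffuse* if $D(\epsilon)\to1$, and *irregular* otherwise. A sensor is given the name of its law.

**Assumption 2.2.** At most one sensor is irregular.

This assumption always holds when $N=1$. By Lemma 3.1 below, it also holds whenever no $\nu_i$ has a singular continuous part.

Write $\mathbb R^n=\mathcal X_u\oplus\mathcal X_s$, where the two $A$-invariant subspaces correspond to the eigenvalues with $|\lambda|\ge1$ and $|\lambda|<1$. Let $d=\dim\mathcal X_u$, and decompose $x_k=z_k+x_k^s$ accordingly. All moments of $x^s_k$ are bounded in $k$. The covariance $\Pi_k$ of $x_k$ satisfies $\Pi_{k+1}=A\Pi_kA^T+Q$ with $\Pi_0=P_0$.

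### C. Problem

We address three questions.

**(a)** Which fading laws allow a sensor to recover its unfaded output? (Theorem 3.1 and Corollary 4.1)

**(b)** When is system (1) trackable by the network? (Theorem 4.1)

**(c)** How is trackability related to bounded MSE? (Corollary 4.1 and Propositions 4.1 and 5.1)

## III. Output Recovery at a Fading Sensor

We first show that a nonlinear filter is needed. We then express sharpness through test functions, and use these functions to construct the local filter.

**Proposition 3.1.** Let Assumption 2.1 hold. If $A$ is not detectable from the sensors whose fading factors are almost surely constant, then the MSE of every linear filter tends to infinity.

*Proof.* See Appendix A.

Let $\mathcal F_\epsilon$ be the set of $C^2$ functions on $\mathbb R$ with $|f|\le1$, $|f'|\le\epsilon^{-1}$ and $|f''|\le\epsilon^{-2}$. For $\gamma\sim\nu$, define

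$$\Delta(\epsilon)=\sup_{f\in\mathcal F_\epsilon}\epsilon\,E[\gamma f'(\gamma)]\in[0,1].$$

We write $\Delta_i$ when $\nu=\nu_i$. Since $E[\gamma f'(\gamma)]$ is the derivative of $Ef(t\gamma)$ at $t=1$, this quantity measures how visible a dilation is at resolution $\epsilon$.

**Lemma 3.1.** Let $\nu$ be a law on $[0,1]$ with positive mean.

1. If $M^{-1}\le\epsilon'/\epsilon\le M$, then $\Delta(\epsilon')\le M^3\Delta(\epsilon)$.
2. The law is sharp if and only if $\liminf_{\epsilon\to0}\Delta(\epsilon)>0$. It is diffuse if and only if $\Delta(\epsilon)\to0$.
3. The law is sharp if it has a nonzero atom, or if it is carried by the middle-thirds Cantor set. It is diffuse if it is absolutely continuous on $(0,1]$.

*Proof.* See Appendix B.

Part 3 agrees with the MMSE dimensions computed in [15]. Note that a sharp law need not have any atom.

**Lemma 3.2.** If $\nu$ is sharp, there is $c_0\in(0,1/2]$ with the following property. For all real $s\ne s'$, there is a function $f_{s,s'}:\mathbb R\to[-1,1]$, with Lipschitz constant at most $1/|s-s'|$, such that

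$$Ef_{s,s'}(\gamma s)-Ef_{s,s'}(\gamma s')\ge c_0 .$$

*Proof.* See Appendix C.

Choose these functions so that $f_{s',s}=-f_{s,s'}$, and put $\eta=c_0/16$. Given $s\ne s'$, let $h$ be the power of two with $h\le|s-s'|<2h$. Round $s$ and $s'$ down to multiples $\bar s$ and $\bar s'$ of $\eta h$. With $f=f_{\bar s,\bar s'}$, define the score

$$\psi_{s,s'}(y)=f(y)-\tfrac12E[f(\gamma\bar s)+f(\gamma\bar s')].\tag{2}$$

The score is antisymmetric in $(s,s')$ and depends on this pair only through $(\bar s,\bar s')$.

Now fix a sharp sensor $i$ and one coordinate $y_k=\gamma_ks_k+v_k$ of its measurement. Let $\theta_k\in\mathbb R^q$ represent $z_k$ modulo the subspace that is unobservable from this coordinate. Then

$$\theta_{k+1}=B\theta_k+\omega_k ,$$

where $\omega_k$ is a linear image of $w_k$. There is a vector $b$ such that $(B,b^T)$ is observable and $s_k-b^T\theta_k$ is a linear function of $x_k^s$. The eigenvalues of $B$ have moduli in $[1,\rho(A)]$. If $q=0$, we estimate $s_k$ by zero.

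Otherwise, put $b_j^T=b^TB^{-j}$ and fix $\bar\rho>\rho(A)$. Observability gives

$$\max_{j_0\le j<j_0+n}|b_j^T\xi|\ge c|B^{-j_0}\xi|\ge c\bar\rho^{-j_0}|\xi| .$$

Hence there is $K_1$ such that, for every $\xi$ and every $J\ge1$,

$$|b_j^T\xi|\ge\bar\rho^{-Jn}|\xi|/K_1\quad\text{for at least $J$ indices }0\le j<Jn.\tag{3}$$

Algorithm 1 compares candidate values of $\theta_k$ in pairs, using a longer window for candidates that are farther apart. The rule that turns pairwise tests into an estimate is due to Birgé [16].

> **Algorithm 1: Output recovery at time $k$**
>
> **Initial setting:** $\Lambda_J=\bar\rho^{2Jn}$, $\ \ell_J=\bar\rho^{Jn}/K_1$, and $\Theta_k=\{\theta\in\mathbb Z^q:|\theta|\le\Lambda_{\lfloor k/n\rfloor}/2\}$.
>
> **Comparison:** Distinct $\theta,\theta'\in\Theta_k$ have level $J$ if $\Lambda_J\le|\theta-\theta'|<\Lambda_{J+1}$. Set $V(\theta,\theta)=0$ and
> $$V(\theta,\theta')=\sum_{0\le j<Jn:\ |b_j^T(\theta-\theta')|\ge\ell_J}\psi_{b_j^T\theta,\,b_j^T\theta'}(y_{k-j}).$$
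>
> **Selection:** Choose $\hat\theta\in\Theta_k$ that minimizes
> $$U(\theta)=\max\{|\theta-\theta'|:\theta'\in\Theta_k,\ V(\theta,\theta')\le0\},$$
> and output $b^T\hat\theta$. Collect the outputs for all coordinates in $\hat s_{k,i}$.

**Theorem 3.1.** Let Assumption 2.1 hold, and let $\nu_i$ be sharp. There is $\kappa_i>0$, depending only on $\nu_i$, such that Algorithm 1 satisfies

$$\sup_kE|\hat s_{k,i}-C_ix_k|^p<\infty\qquad\text{whenever}\quad0<p<\frac{\kappa_i}{n\log\bar\rho}.$$

*Proof.* See Appendix D.

A more unstable system thus lowers the order of the guaranteed moment, but it never prevents recovery. Algorithm 1 is a finite exhaustive search whose size grows with $k$. We make no claim about its computational efficiency.

## IV. Distributed Filter with Bearing Fusion

A sensor that is not sharp still measures the direction, or bearing, of its output. This section determines when these bearings supply what the sharp sensors miss.

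Let $\mathcal S$ be the set of sharp sensors. Let $\mathcal B$ be the set of the other sensors with $C_i\mathcal X_u\ne\{0\}$. Put $\sigma_{k,i}^2=\operatorname{Tr}(C_i\Pi_kC_i^T)$ and $L=n^2$. Define the random Gramian $G_k$, a quadratic form on $\mathcal X_u$, by

$$\xi^TG_k\xi=\sum_{j=0}^{L-1}\Bigg(\sum_{i\in\mathcal S}|C_iA^j\xi|^2+\sum_{i\in\mathcal B}\frac{|C_iA^jx_k\wedge C_iA^j\xi|^2}{\sigma_{k,i}^2}\Bigg).\tag{4}$$

Let $g_k=E\det G_k$, with the determinant taken in an orthonormal basis of $\mathcal X_u$.

**Definition 4.1** (Collective bearing detectability). System (1) is collectively bearing detectable if $\liminf_{k\to\infty}g_k>0$.

By the Gaussian moment formula, $g_k$ is a fixed rational function of the entries of $\Pi_k$. The condition can therefore be checked offline. The fading laws enter it only through the set $\mathcal S$.

**Lemma 4.1.** Let Assumption 2.1 hold.

1. For $i\in\mathcal B$, we have $\sigma_{k,i}\to\infty$ and $\sigma_{k,i}^2\asymp k^{a}\varrho^k$ for some $a\ge0$ and $\varrho\ge1$ depending on $i$. All moments of $G_k$ are bounded in $k$.
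2. Let $\xi_k$ be a unit eigenvector for the least eigenvalue of $G_k$, chosen as a measurable function of $x_k$. If $g_k\to0$ along a sequence of times, then along that sequence, for every fixed $j\ge0$,
$$C_iA^j\xi_k\to0\ \ (i\notin\mathcal B),\qquad\sigma_{k,i}^{-1}\,C_iA^jx_k\wedge C_iA^j\xi_k\to0\ \ (i\in\mathcal B)\tag{5}$$
in probability.
3. Either $\liminf g_k>0$ or $g_k\to0$.

*Proof.* See Appendix E.

The next lemma bounds what one measurement can reveal. Let $\mathcal L_i(s)$ be the law of $\gamma_{k,i}s+v_{k,i}$.

**Lemma 4.2.** Under Assumption 2.1, $\|\mathcal L_i(s+u)-\mathcal L_i(s)\|_{TV}\le K|u|$ for all $s,u$. If $s\neq0$ and $|u|\le|s|/2$, then also

$$\|\mathcal L_i(s+u)-\mathcal L_i(s)\|_{TV}\le K\Big(|u|\,\Delta_i(1/|s|)+\frac{|s\wedge u|}{|s|}\Big).$$

*Proof.* See Appendix F.

The distributed filter rests on the identity

$$y_{k,i}\wedge C_ix_k=v_{k,i}\wedge C_ix_k .$$

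Its left side is a known linear function of the state, and its right side does not involve the fading factor. This is the pseudolinear device of bearings-only tracking [17]. The loss of range information is also classical in that setting [18].

> **Algorithm 2: Distributed filter with bearing fusion**
>
> **Communication:** At time $t$, sensor $i\in\mathcal S$ sends $\hat s_{t,i}$, and sensor $i\in\mathcal B$ sends $y_{t,i}$. These vectors are relayed along fixed shortest paths. Within $N$ steps, each node holds its own noisy copy $r_{t,i}$.
>
> **Window estimate:** For $t\ge1$, the node minimizes over $\xi\in\mathcal X_u$
> $$\Psi_t(\xi)=\sum_{j=0}^{L-1}\Bigg(\sum_{i\in\mathcal S}|r_{t+j,i}-C_iA^j\xi|^2+\sum_{i\in\mathcal B}\frac{|r_{t+j,i}\wedge C_iA^j\xi|^2}{\sigma_{t,i}^2}\Bigg).$$
> Let $H_t$ be the quadratic part of $\Psi_t$. If $H_t>0$, let $\hat z_t$ be the minimizer and set $a_t=1+\lambda_{\min}(H_t)^{-1/2}$. Otherwise set $a_t=\infty$. Also set $\hat z_0=0$ and $a_0=1$.
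>
> **Switching:** At time $k$, choose $t\in\{0\}\cup\{1,\dots,k-L-N\}$ that minimizes $\pi_{k,t}=(2\|A\|)^{k-t}a_t$. Output $A^{k-t}\hat z_t$.

Each link carries at most $\sum_im_i$ real numbers per step. Unlike in [1], the sensors in $\mathcal B$ transmit their measurements. We now state the main result.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the following statements are equivalent.

1. System (1) is collectively bearing detectable.
2. Algorithm 2 satisfies $\sup_{k,i}E|e_{k,i}|^p<\infty$ for some $p>0$.
3. System (1) is trackable.

If they fail, then every centralized filter satisfies

$$\limsup_{k\to\infty}P\{|\hat x_k-x_k|>r\}=1\qquad\text{for every }r>0.\tag{6}$$

The implication from 1 to 2 does not require Assumption 2.2.

*Proof.* See Appendix G.

The condition takes a simple form in several cases.

**Corollary 4.1.** Let Assumptions 2.1 and 2.2 hold.

1. If no sensor is sharp, the system is not trackable.
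2. If $N=1$ and $(A,C_1)$ is detectable, the system is trackable if and only if $\nu_1$ is sharp.
3. If $m_i=1$ for all $i\in\mathcal B$, the system is trackable if and only if $A$ is detectable from the sharp sensors. If also $2n\log\rho(A)<\kappa_i$ for all $i\in\mathcal S$, this is equivalent to the existence of a distributed filter with bounded MSE.
4. Suppose that the eigenvalues on $\mathcal X_u$ satisfy $|\lambda_1|>\dots>|\lambda_d|$, with eigenvectors $q_1,\dots,q_d$. For $i\in\mathcal B$, let $u_i$ be the first nonzero vector among $C_iq_1,\dots,C_iq_d$. The system is trackable if and only if, for every $l$, either $C_iq_l\ne0$ for some $i\in\mathcal S$, or $u_i\wedge C_iq_l\ne0$ for some $i\in\mathcal B$.

*Proof.* See Appendix H.

In part 4, a sensor in $\mathcal B$ loses exactly one output direction, that of the fastest mode it sees. The spectral restriction in part 3 always holds when $\rho(A)=1$. Some such restriction is unavoidable, because even observed packet losses can make the MSE diverge [4].

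For fading densities of bounded variation there is also a quantitative converse. It allows the time variation and multiplicative process noise of [1].

**Proposition 4.1.** In (1), replace $C_i$ by arbitrary deterministic matrices $C_{k,i}$. Replace $A$ by a random sequence $(\tilde A_k)$ that is independent of all other variables. Let parts 2–4 of Assumption 2.1 hold, and suppose that every $\nu_i$ has a density of bounded variation. Then there is $c>0$ such that every centralized filter satisfies

$$E|\hat x_k-x_k|^2\ge c\,k^{-2}E|x_k|^2,\qquad k\ge1.$$

*Proof.* See Appendix I.

## V. Examples

### A. Example 1

The second simulation in [1] uses fifty sensors with uniformly distributed fading factors and

$$A=\begin{pmatrix}1.05&-0.1\\0.1&0.98\end{pmatrix},\qquad\rho(A)^2=1.039 .$$

Take the noise to be Gaussian. No sensor is sharp, so the system is not trackable. By Proposition 4.1, every filter has MSE at least $c\,(1.039)^k/k^2$.

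The bounded error reported there is therefore a finite-horizon effect. The simulation has $100$ steps, over which $(1.039)^k$ reaches only about $46$, and the fading variance is at most $8\times10^{-4}$. This does not contradict the boundedness theorem of [1]. It shows that the example lies outside that theorem's hypotheses.

### B. Example 2

Let $A=\operatorname{diag}(a,b)$ with $a,b>1$ and $a\ne b$, and let all covariances be identity matrices. Two sensors are linked in both directions. Sensor 1 has $C_1=(1\ \ 0)$ and no fading. Sensor 2 has $C_2=I_2$ and fading uniform on $[1/2,1]$.

By Proposition 3.1, every linear filter has divergent MSE. By Corollary 4.1, the system is nevertheless trackable exactly when $a>b$. The mean square threshold is different.

**Proposition 5.1.** In this example, some distributed filter has bounded MSE if $a>b^2$. If $a<b^2$, the MSE of every centralized filter tends to infinity.

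*Proof.* See Appendix J.

For $b<a<b^2$, the error can thus be bounded in probability but not in mean square. The cause is the rare event on which the faster mode stays small, so that it cannot calibrate the gain of sensor 2.

## VI. Conclusion

For unstable time-invariant Gaussian systems with at most one irregular sensor, we characterized when a network can keep its estimation error bounded in probability under unknown fading. The upper MMSE dimension of a fading law decides whether the sensor contributes its full output or only a bearing. A Gramian built from these contributions then decides trackability. Networks with several irregular sensors and a general mean square criterion are not settled here.

## Appendix

We use two published inequalities. By Carbery and Wright [19], if $f$ is a polynomial of degree at most $m$ in a Gaussian vector and $E|f|>0$, then

$$P\{|f|\le uE|f|\}\le K_0\,m\,u^{1/m},\qquad u>0,\tag{7}$$

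where $K_0$ is an absolute constant. By Hoeffding [20], a sum of $m$ independent variables, each with mean at least $\mu>0$ and range of length at most $2$, is nonpositive with probability at most $e^{-m\mu^2/2}$.

### A. Proof of Proposition 3.1

Let $\tau_i$ and $\varphi_i$ be the mean and variance of $\nu_i$. As in [7], [8], write $y_{k,i}=\tau_iC_ix_k+\tilde v_{k,i}$. The vectors $\tilde v_{k,i}$ are uncorrelated with one another, with $x_0$ and with the process noise. Their covariances are $R_i+\varphi_iC_i\Pi_kC_i^T$. The best affine estimate therefore has error covariance $P_k$, where

$$P_{k+1}^{-1}=(AP_kA^T+Q)^{-1}+\sum_i\tau_i^2C_i^T(R_i+\varphi_iC_i\Pi_{k+1}C_i^T)^{-1}C_i .$$

By hypothesis, $A$ has a complex unit eigenvector $\xi$, with eigenvalue of modulus at least one, such that $C_i\xi=0$ whenever $\varphi_i=0$. Induction gives $\Pi_k\ge ck\,\xi\xi^*$.

For $P>0$ and $t>0$, the inequality $P\ge t\,uu^*$ is equivalent to $u^*P^{-1}u\le1/t$. Applying this to each term shows that $\iota_k=\xi^*P_k^{-1}\xi$ satisfies

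$$\iota_{k+1}\le\frac{\iota_k}{1+c\,\iota_k}+\frac K{k+1}.$$

Thus $\iota_k$ is bounded, and taking upper limits gives $\iota_k\to0$. Hence $\operatorname{Tr}P_k\ge1/\iota_k\to\infty$. The channel noise is independent of the system, so conditioning on it extends the bound to every linear filter. ∎

### B. Proof of Lemma 3.1

Part 1 follows from $\mathcal F_{\epsilon'}\subset M^2\mathcal F_\epsilon$.

For part 2, put $I(\epsilon)=1-D(\epsilon)$ and $\Delta^+(\epsilon)=\sup_{f\in\mathcal F_\epsilon}\epsilon Ef'(\gamma^+)$. We first compare these two functions. Let $Y=\gamma^++\epsilon Z$ and $\phi(Y)=E[Z\mid Y]$. Since $\gamma^+-E[\gamma^+\mid Y]=-\epsilon(Z-\phi(Y))$, we have $I(\epsilon)=E\phi(Y)^2$.

The function $f(u)=E\operatorname{sgn}\phi(u+\epsilon Z)$ belongs to $\mathcal F_\epsilon$, because $E|Z|\le1$ and $E|Z^2-1|\le1$. It satisfies $\epsilon Ef'(\gamma^+)=E|\phi(Y)|$. Since $E\phi(Y)^4\le3$, Hölder's inequality gives

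$$I(\epsilon)\le3^{1/3}\Delta^+(\epsilon)^{2/3}.\tag{8}$$

Conversely, for $f\in\mathcal F_\epsilon$ and $t>0$, the bound on $f''$ and Gaussian integration by parts give

$$\epsilon Ef'(\gamma^+)\le t+\epsilon Ef'(\gamma^++t\epsilon Z)=t+t^{-1}E[Zf(\gamma^++t\epsilon Z)].$$

Therefore

$$\Delta^+(\epsilon)\le t+t^{-1}I(t\epsilon)^{1/2}.\tag{9}$$

By (8) and (9), $I\to0$ if and only if $\Delta^+\to0$. If $I(\epsilon_m)\to0$ for some $\epsilon_m\to0$, take $t_m=\max\{I(\epsilon_m)^{1/4},\epsilon_m^{1/2}\}$. Then $\epsilon_m/t_m\to0$ and $\Delta^+(\epsilon_m/t_m)\le2t_m\to0$. Together with (8), this shows that $\liminf I=0$ if and only if $\liminf\Delta^+=0$.

Next we compare $\Delta^+$ with $\Delta$ for $\epsilon\le1$. Choose a smooth, compactly supported $\chi$ with $\chi(u)=u$ near $[0,1]$. There $uf'=(\chi f)'-f$, and $\chi f\in K\mathcal F_\epsilon$. Hence $\Delta(\epsilon)\le K\Delta^+(\epsilon)+\epsilon$.

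For $\delta\in(0,1)$, choose instead a smooth, compactly supported $\chi$ with $0\le u\chi(u)\le1$ on $[0,1]$ and $u\chi(u)=1$ on $[\delta,1]$. From $u\chi f'=u(\chi f)'-u\chi'f$ we obtain

$$\Delta^+(\epsilon)\le P\{\gamma^+<\delta\}+K_\delta(\Delta(\epsilon)+\epsilon).$$

Since $\delta$ is arbitrary, $\Delta$ and $\Delta^+$ tend to zero along the same sequences $\epsilon\to0$. This proves part 2.

For part 3, consider the three cases in turn.

- If $u_0>0$ is an atom, take a compactly supported $\chi\in\mathcal F_1$ with $\chi'(0)>0$, and put $f(u)=\chi((u-u_0)/\epsilon)$. Then $\epsilon E[\gamma f'(\gamma)]\to u_0\chi'(0)\nu(\{u_0\})>0$.
- For each $l$, the Cantor set is covered by intervals $3^{-l}[2m,2m+1]$ with $m\in\mathbb Z$. Take a $2$-periodic $\chi\in\mathcal F_1$ with $\chi'=c$ on $[0,1]$. The function $\chi(3^lu)$ gives $\Delta(3^{-l})\ge cE\gamma$. Part 1 covers the intermediate scales.
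- If $\nu$ has density $p$ on $(0,1]$, integration by parts gives $\Delta(\epsilon)\le\|up-\chi\|_{L^1}+\epsilon\|\chi'\|_{L^1}$ for every $\chi\in C_c^1$. Hence $\Delta(\epsilon)\to0$. ∎

### C. Proof of Lemma 3.2

For $\epsilon\ge1$, the function $\sin(u/\epsilon)$ gives $\Delta(\epsilon)\ge\cos(1)E\gamma$. With Lemma 3.1, this yields $c_1\in(0,1)$ such that $\Delta(\epsilon)>c_1$ for all $\epsilon>0$.

By symmetry, assume $|s'|\le|s|$, and write $s'=(1+\delta)s$. Put $\epsilon=|\delta|/c_1$, and choose $f\in\mathcal F_\epsilon$ with $\epsilon E[\gamma f'(\gamma)]\ge c_1$. Taylor's formula gives

$$|Ef((1+\delta)\gamma)-Ef(\gamma)|\ge\frac{c_1|\delta|}\epsilon-\frac{\delta^2}{2\epsilon^2}=\frac{c_1^2}2 .$$

The function $y\mapsto f(y/s)$ has Lipschitz constant at most $c_1/|s-s'|$. With a suitable sign, it proves the lemma for $c_0=c_1^2/2$. ∎

### D. Proof of Theorem 3.1

Fix $k$, and let $\theta^*$ be $\theta_k$ rounded down coordinatewise. Suppose first that $\theta^*\in\Theta_k$. By antisymmetry, $V(\theta^*,\hat\theta)\le0$ or $V(\hat\theta,\theta^*)\le0$. Hence

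$$|\hat\theta-\theta^*|\le\max\{U(\theta^*),U(\hat\theta)\}=U(\theta^*).\tag{10}$$

We bound the probability that $V(\theta^*,\theta')\le0$ for some $\theta'$ at a given level $J\ge1$. Such a level satisfies $Jn\le k$.

*Step 1: The noise is small compared with $\ell_J$.* Let $n_j=s_{k-j}-b_j^T\theta^*$. We have

$$\theta_{k-j}=B^{-j}\theta_k-\sum_{l=1}^jB^{-(j-l+1)}\omega_{k-l},\qquad\|B^{-j}\|\le K(1+j)^n .$$

Thus every $L^m$ norm of $n_j$ is at most $K_m(1+j)^{n+1}$, uniformly in $k$. Define

$$\Omega_J=\{|n_j|+|v_{k-j}|\le\eta\ell_J/2\ \text{ for all }0\le j<Jn\}.$$

Since $\ell_J$ grows exponentially, Markov's inequality with a large $m$ gives $P(\Omega_J^c)\le Ke^{-J}$.

*Step 2: One comparison.* Condition on the state trajectory and the measurement noise, with $\Omega_J$ occurring. This fixes $\theta^*$ and leaves the fading factors independent with law $\nu_i$.

Consider a term of $V(\theta^*,\theta')$, with $s=b_j^T\theta^*$ and $s'=b_j^T\theta'$. Its scale satisfies $h>\ell_J/2$, so $|y_{k-j}-\gamma_{k-j}\bar s|\le2\eta h$. Also $|\bar s-\bar s'|\ge h/2$, so the function $f$ in (2) is $(2/h)$-Lipschitz. The term therefore has conditional mean at least $c_0/2-4\eta=c_0/4$.

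By (3), there are at least $J$ terms. Hoeffding's inequality bounds the conditional probability of $V(\theta^*,\theta')\le0$ by $e^{-c_0^2J/32}$.

*Step 3: There are only polynomially many different comparisons.* For fixed $j$, the relevant scales $h$ lie between $\ell_J/2$ and $K(1+Jn)^n\Lambda_{J+1}$. There are at most $KJ$ of them, and each allows at most $K$ values of $\bar s'$. As functions of $s'$, the presence of the $j$th term and its score function therefore change at no more than $KJ$ points.

Over all $j<Jn$, these points define at most $KJ^2$ hyperplanes in the variable $\theta'\in\mathbb R^q$. Their arrangement has at most $KJ^{2n}$ cells, counting cells of all dimensions. On each cell, $V(\theta^*,\theta')$ is one and the same random variable.

A union bound over cells and levels now gives

$$P\{\theta^*\in\Theta_k,\ U(\theta^*)\ge\Lambda_J\}\le K\sum_{l\ge J}\big(l^{2n}e^{-c_0^2l/32}+e^{-l}\big)\le Ke^{-c_0^2J/40}.$$

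By (10), the contribution of $\{\theta^*\in\Theta_k\}$ to $E|\hat\theta-\theta^*|^p$ is bounded in $k$ if $2np\log\bar\rho<c_0^2/40$. We take $\kappa_i=c_0^2/80$.

*Step 4: The case $\theta^*\notin\Theta_k$.* Here $|\theta^*|\ge c\bar\rho^{2k}$ and $|\hat\theta-\theta^*|\le2|\theta^*|$. Since $E|\theta^*|^{2p}\le K\bar\rho^{2pk}$, this event contributes at most $K\bar\rho^{-2pk}E|\theta^*|^{2p}\le K$.

Finally, $b^T\hat\theta-s_k=b^T(\hat\theta-\theta^*)-n_0$, and $n_0$ has bounded moments. ∎

### E. Proof of Lemma 4.1

*Part 1.* Since $P_0,Q>0$, we have $\sigma_{k,i}^2\asymp\sum_{l=0}^k\|C_iA^l\|^2$. Let $E_\lambda$ be the spectral projections of $A$. Then $\|C_iA^l\|\asymp\sum_\lambda\|C_iA^lE_\lambda\|$. For large $l$, each summand is $|\lambda|^l$ times the norm of a matrix polynomial in $l$. For $i\in\mathcal B$, some summand with $|\lambda|\ge1$ is nonzero. This proves the claims about $\sigma_{k,i}$.

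For fixed $j$, it follows that $E|C_iA^jx_k|^2\le\sigma_{k+j,i}^2\le K\sigma_{k,i}^2$. Since $x_k$ is Gaussian, $G_k$ has bounded moments. Consequently, along any sequence of times,

$$g_k\to0\iff\lambda_{\min}(G_k)\to0\ \text{in probability}.\tag{11}$$

*Part 2.* By (4) and (11), the limits (5) hold for $j<L$. For sensors outside $\mathcal S\cup\mathcal B$ they are trivial. The vector $C_iA^jx\wedge C_iA^j\xi$ is a fixed linear function of $(A\otimes A)^j(x\otimes\xi)$. The Cayley–Hamilton theorem, applied to $A\otimes A$ and to $A$, therefore extends (5) to all $j$.

*Part 3.* Suppose that $g_k\to0$ along a sequence $k_m$, and fix $l\ge0$. The difference $x_{k+l}-A^lx_k$ has bounded moments, and $|A^l\xi_k|$ is bounded below. Inserting $A^l\xi_k$ into the form $G_{k+l}$ and using part 1, (5) and (11), we get $g_{k_m+l}\to0$.

Now $h_k=g_k\prod_{i\in\mathcal B}\sigma_{k,i}^{2d}$ is a polynomial in the entries of $\Pi_k$. These entries satisfy linear recurrences with constant coefficients. For large $k$, therefore, $h_k$ is a finite sum $\sum_\mu P_\mu(k)\mu^k$ with polynomials $P_\mu$. If this sum vanishes identically, we are done. Otherwise,

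$$h_k=k^{a'}\varrho'^{\,k}\Big(\sum_{t=1}^r\beta_t\zeta_t^k+o(1)\Big),$$

with nonzero coefficients $\beta_t$ and distinct $\zeta_t$ of modulus one. Invertibility of the Vandermonde matrix gives $\max_{0\le l<r}h_{k+l}\asymp k^{a'}\varrho'^{\,k}$.

By part 1, it follows that $\max_{0\le l<r}g_{k+l}\asymp k^{a''}\varrho''^{\,k}$ for some real $a''$ and some $\varrho''>0$. This expression tends to zero along $k_m$. It therefore tends to zero along all $k$. ∎

### F. Proof of Lemma 4.2

Conditioning on the fading factor reduces the first bound to the distance between two shifted Gaussian laws.

For the second bound, write $u=\delta s+u_\perp$ with $u_\perp\perp s$. Then $|\delta|\le|u|/|s|\le1/2$ and $|u_\perp|=|s\wedge u|/|s|$. The first bound accounts for $u_\perp$.

For a Borel set $O$, put $f(t)=P\{ts+v_{k,i}\in O\}$. Differentiating the Gaussian density gives $|f'|\le K|s|$ and $|f''|\le K|s|^2$. Hence $f(\tau\,\cdot)\in K\mathcal F_{1/|s|}$ for $\tau\in[1/2,3/2]$, and

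$$\Big|\frac d{d\tau}Ef(\tau\gamma)\Big|=|E[\gamma f'(\tau\gamma)]|\le K|s|\,\Delta_i(1/|s|).$$

Integrate from $1$ to $1+\delta$ and take the supremum over $O$. ∎

### G. Proof of Theorem 4.1

Statement 2 implies statement 3 by Markov's inequality. We show that 1 implies 2, and that the failure of 1 implies (6).

**Sufficiency.** Fix a node, and let $e_k$ be its error.

*Step 1: Residuals.* Put $\zeta_t=\Psi_t(z_t)^{1/2}$ for $t\ge1$, and $\zeta_0=|z_0|$. For $j<L$, the vector $x_{t+j}-A^jz_t$ has bounded moments. By Theorem 3.1, the residuals of the sharp sensors therefore have a bounded moment of some order $p_0\in(0,1]$.

For $i\in\mathcal B$, write $r=r_{t+j,i}=\gamma_{t+j,i}C_ix_{t+j}+v'$, where $v'$ includes the accumulated channel noise. Then

$$r\wedge C_iA^jz_t=v'\wedge C_ix_{t+j}-r\wedge C_i(x_{t+j}-A^jz_t).$$

After division by $\sigma_{t,i}$, both terms have bounded moments. Thus $\sup_tE\zeta_t^{p_0}<\infty$.

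Least squares gives $|\hat z_t-z_t|\le a_t\zeta_t$ whenever $a_t<\infty$. If window $t$ is selected, then

$$|e_k|\le|x_k^s|+\|A\|^{k-t}\Big(a_t\zeta_t+K\sum_{l=t}^{k-1}|w_l|\Big).$$

Write $\pi_k$ for the minimum of $\pi_{k,t}$ in the switching step. Since $a_t\ge1$,

$$|e_k|\le|x_k^s|+\pi_k\sum_{l=0}^k2^{-(k-l)}(\zeta_l+K|w_l|).\tag{12}$$

The sum has a bounded moment of order $p_0$. It remains to bound a moment of $\pi_k$.

*Step 2: Good windows.* Choose $\gamma_0\in(0,1]$ such that $\nu_i([\gamma_0,1])>0$ for all $i$. Call $t$ good if $\gamma_{t+j,i}\ge\gamma_0$ for all $0\le j<L$ and all $i\in\mathcal B$. Let $E'$ and $P'$ denote conditioning on all fading factors and all channel noise.

For $i\in\mathcal B$, the difference

$$\sigma_{t,i}^{-1}\big(r_{t+j,i}-\gamma_{t+j,i}C_iA^jx_t\big)$$

tends to zero in every conditional $L^m$ norm, uniformly over the conditioning. If these differences are dropped, the form $H_t$ is at least $\gamma_0^2G_t$ for good $t$. Hence there is a deterministic $t_0$ such that, for all good $t\ge t_0$,

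$$E'\det H_t\ge\gamma_0^{2d}g_t-o(1)\ge c .$$

The form $H_t$ does not depend on the messages of the sharp sensors. Conditionally, $\det H_t$ is therefore a polynomial of degree at most $2d$ in Gaussian variables. By (7), $P'\{\det H_t\le u\}\le Ku^{1/(2d)}$.

Moreover, $\lambda_{\min}(H_t)\ge\det H_t/(\operatorname{Tr}H_t)^{d-1}$, and the trace has bounded conditional moments. Thus $E'a_t^p\le K$ for all good $t\ge t_0$ and all small $p>0$.

*Step 3: Switching.* Let $t_*$ be the latest good time in $[t_0,k-L-N]$, or $0$ if there is none. Disjoint windows are good independently, with a fixed positive probability. Hence $P\{k-t_*\ge l\}\le Ke^{-cl}$, uniformly in $k$. Since $t_*$ depends only on the fading factors,

$$E\pi_k^p\le E\pi_{k,t_*}^p\le KE(2\|A\|)^{p(k-t_*)}\le K$$

for all sufficiently small $p\in(0,p_0]$. By (12) and the Cauchy–Schwarz inequality, $\sup_kE|e_k|^{p/2}<\infty$.

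**Necessity.** Suppose that statement 1 fails. Then $g_k\to0$ by Lemma 4.1.

*Step 1: Choice of times.* There is a sequence of times along which

$$\Delta_i(1/\sigma_{k,i})\to0\qquad\text{for all }i\in\mathcal B.\tag{13}$$

For diffuse sensors, every sequence works. If $\mathcal B$ contains an irregular sensor $i$, choose $\epsilon_m\to0$ with $\Delta_i(\epsilon_m)\to0$. Let $k_m$ be the first time with $\sigma_{k,i}\ge1/\epsilon_m$. Then $\sigma_{k_m,i}\asymp1/\epsilon_m$, and Lemma 3.1 gives (13). This is the only use of Assumption 2.2.

Pass to a subsequence along which the vectors $\xi_k$ of Lemma 4.1 converge in law to a random unit vector $\xi_\infty\in\mathcal X_u$. All limits in $k$ below are along this subsequence.

*Step 2: A hidden component of the process noise.* Fix a horizon $M$, on which constants may now depend. For $1\le j\le M$, put

$$\beta_j=|Q^{-1/2}A^j\xi_k|^{-2},\qquad S=\sum_{j=1}^M\beta_j,\qquad h_j=S^{-1/2}\beta_jA^j\xi_k .$$

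Then $\sum_jh_j^TQ^{-1}h_j=1$. Define

$$Z=\sum_{j=1}^Mh_j^TQ^{-1}w_{k+j-1},\qquad w^0_{k+j-1}=w_{k+j-1}-Zh_j .$$

Let $\mathcal H$ be generated by the states and measurements up to time $k$, the vectors $w^0$, and the channel noise. Given the past, $Z$ and $w^0$ are jointly Gaussian and uncorrelated, and $Z$ is standard normal. Hence $Z$ is independent of $\mathcal H$.

Let $x^0$ be the trajectory that starts from $x_k$ and is driven by $w^0$. Then

$$x_{k+j}=x^0_{k+j}+Z\alpha_jA^j\xi_k,\qquad\alpha_j=S^{-1/2}\sum_{l\le j}\beta_l\le K .$$

At $j=M$, the vector multiplying $Z$ has length $\Gamma_M(\xi_k)$, where

$$\Gamma_M(\xi)^2=\sum_{j=1}^M\frac{|A^M\xi|^2}{|Q^{-1/2}A^j\xi|^2}.$$

For each nonzero $\xi\in\mathcal X_u$, the Jordan form gives $|A^j\xi|\asymp j^a\lambda^j$ with $a\ge0$ and $\lambda\ge1$. Therefore $\Gamma_M(\xi)^2\ge c(\xi)M$, which tends to infinity with $M$.

*Step 3: The measurements do not reveal $Z$.* For each $i$ and $1\le j\le M$, put $s=C_ix^0_{k+j}$ and $u=Z\alpha_jC_iA^j\xi_k$. Let $T_k$ be the sum over $i$ and $j$ of $\|\mathcal L_i(s+u)-\mathcal L_i(s)\|_{TV}$. We claim that $T_k\to0$ in probability.

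If $i\notin\mathcal B$, then $u\to0$ by (5), and the first bound of Lemma 4.2 applies.

If $i\in\mathcal B$, then $u$ and $s-C_iA^jx_k$ are bounded in probability. By (7), applied to $|C_ix_{k+j}|^2=|s+u|^2$, both $|s|/\sigma_{k,i}$ and its reciprocal are bounded in probability. In particular, $|u|\le|s|/2$ with probability tending to one. Lemma 3.1 and (13) give $\Delta_i(1/|s|)\to0$, and (5) gives $|s\wedge u|/|s|\to0$, both in probability. The second bound of Lemma 4.2 proves the claim.

*Step 4: The error bound.* Fix a centralized filter. Let $\hat x^0$ be its output at time $k+M$ when the last $M$ states are replaced by $x^0$. The pair $(\hat x^0,\mathcal H)$ is independent of $Z$. Given $\mathcal H$ and $Z$, the laws of the true and modified measurement records differ by at most $T_k$ in total variation. Since the density of $Z$ is at most $1/2$,

$$\begin{aligned}P\{|\hat x_{k+M}-x_{k+M}|\le r\}&\le E\min\{1,T_k\}+P\{|\hat x^0-x_{k+M}|\le r\}\\&\le E\min\{1,T_k\}+E\min\{1,r/\Gamma_M(\xi_k)\}.\end{aligned}$$

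The function $\Gamma_M$ is continuous and positive on the unit sphere of $\mathcal X_u$. The right side therefore converges to $E\min\{1,r/\Gamma_M(\xi_\infty)\}$. By dominated convergence, this tends to zero as $M\to\infty$. This proves (6), which excludes statement 3. ∎

### H. Proof of Corollary 4.1

*Part 1.* Insert $\xi=z_k/|z_k|$ into (4). Then $C_iA^jx_k\wedge C_iA^j\xi=C_iA^jx_k^s\wedge C_iA^j\xi$, which is bounded in probability. Since $\sigma_{k,i}\to\infty$, (11) gives $g_k\to0$.

*Part 2.* If the sensor is sharp, $G_k$ is a constant positive definite Gramian. Otherwise part 1 applies.

*Part 3.* All wedge products vanish. Thus $G_k=H_t$ is the observability Gramian of the sharp sensors on $\mathcal X_u$, which proves the first claim. If this Gramian is positive definite, $\pi_k$ is bounded by a constant. Under the spectral restriction, $\bar\rho$ can be chosen so that Theorem 3.1 holds with $p=2$. Then (12) and Minkowski's inequality give bounded MSE. Conversely, bounded MSE implies trackability.

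*Part 4.* The coefficient of $q_l$ in $x_k$ has variance of order $\sum_{t\le k}\lambda_l^{2t}$. For $i\in\mathcal B$, let $l(i)$ be the index with $u_i=C_iq_{l(i)}$ in the definition of $u_i$. Then, in every $L^m$ norm,

$$\sigma_{k,i}^{-1}C_iA^jx_k=\lambda_{l(i)}^jZ_{k,i}\,u_i/|u_i|+o(1),$$

where each $Z_{k,i}$ is standard normal.

Let $\bar G$ be the observability Gramian on $\mathcal X_u$ of the time-invariant outputs $C_i\xi$ for $i\in\mathcal S$ and $u_i\wedge C_i\xi$ for $i\in\mathcal B$. Up to a vanishing error, $G_k$ lies between $c\min\{1,\min_iZ_{k,i}^2\}\bar G$ and $K\max\{1,\max_iZ_{k,i}^2\}\bar G$. Hence $\liminf g_k>0$ if and only if $\bar G>0$. The stated condition is the Hautus test for this. ∎

### I. Proof of Proposition 4.1

We use a two-point argument in the manner of Le Cam [21]. Condition on $(\tilde A_t)$ and the channel noise. For $\delta\in(0,1]$, consider the transformation that multiplies $x_0,w_0,\dots,w_{k-1}$ by $1+\delta$ and divides all fading factors up to time $k$ by $1+\delta$. It leaves the measurements unchanged and multiplies $x_k$ by $1+\delta$.

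The law of each rescaled Gaussian vector changes by at most $K\delta$ in total variation. The same holds for each fading factor, because its density has compact support and bounded variation. The joint law therefore changes by at most $K\delta k$. Choose $\delta=c/k$ so that this is at most $1/2$.

Let $O=\{|\hat x_k-x_k|\ge\delta|x_k|/4\}$. By the triangle inequality, every outcome or its image lies in $O$. Hence $O$ has conditional probability at least $1/4$.

Conditionally, $x_k$ is Gaussian. By (7), $|x_k|^2$ exceeds a fixed multiple of its conditional mean with probability at least $7/8$. The conditional MSE is thus at least $c\delta^2$ times that mean. Averaging completes the proof. ∎

### J. Proof of Proposition 5.1

Write $x_k=(x_k',x_k'')$. The two coordinate processes are independent.

*The case $a>b^2$.* After one communication step, each node has

$$r_0=x_k'+n_0,\qquad r_1=\gamma x_k'+n_1,\qquad r_2=\gamma x_k''+n_2 ,$$

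where $\gamma=\gamma_{k,2}$. The noise terms are independent of the state and have bounded moments. Estimate $x_k'$ by $r_0$. Estimate $x_k''$ by $r_0r_2/r_1$, clipped to $[-M,M]$ with $M=kb^k$.

We have $r_0r_2-x_k''r_1=x_k'n_2+x_k''(\gamma n_0-n_1)+n_0n_2$ and $|x_k'|\le2(|r_1|+|n_1|)$. On $\{|x_k''|\le M\}$, the error in $x_k''$ is therefore at most $2|n_2|+\min\{\Xi/|r_1|,2M\}$, where

$$\Xi=2|n_1n_2|+|x_k''|(|n_0|+|n_1|)+|n_0n_2| .$$

Given $\gamma$, $x_k''$ and the noise terms, $r_1$ has density at most $Ka^{-k}$. Since $\int\min\{\Xi/|r|,2M\}^2dr=8M\Xi$ and $E\Xi\le Kb^k$, the minimum contributes at most $Kk(b^2/a)^k$ to the MSE. The event $|x_k''|>M$ contributes at most $Kb^{2k}e^{-ck^2}$. Both bounds tend to zero. A one-step prediction compensates for the delay and keeps the MSE bounded.

*The case $a<b^2$.* For $t\le k$, the variable $x_t'-a^{t-k}x_k'$ has bounded variance. Gaussian regression therefore gives $x_t'=\beta_tx_k'+\eta_t$, where $|\beta_t|\le1$ and the $\eta_t$ have bounded variances and are jointly independent of $x_k'$. Since $P\{|x_k'|\le1\}\ge ca^{-k}$, the event

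$$\sum_{t=1}^k|x_t'|\le Kk$$

has probability at least $ca^{-k}$ for a suitable $K$.

Condition on the channel noise and on a path $x'$ in this event. Apply the transformation of Appendix I to the second state coordinate and to the fading factors of sensor 2. In addition, add $\gamma_{t,2}\delta x_t'/(1+\delta)$ to the first coordinate of $v_{t,2}$. All measurements are then unchanged. The conditional law changes in total variation by at most $K\delta(k+\sum_t|x_t'|)\le K\delta k$.

The argument of Appendix I gives a conditional MSE of at least $cb^{2k}/k^2$. The MSE is therefore at least $c(b^2/a)^k/k^2$, which tends to infinity. ∎
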